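# A Short Proof that Packing LPs are Hard to Solve Accurately if Linear Equations are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Kyng, Wang and Zhang (SODA 2020) showed that, in the Real RAM model, a packing LP solver with mild dependence on the accuracy $\epsilon$ would give unexpectedly fast algorithms for linear equations. Their proof uses two constructions. Given a bound $K$ on the condition number, one needs $1/\epsilon=O(nK^3)$ for dense $n\times n$ systems. The other needs $1/\epsilon=O(m^{3/2}K^3)$ for sparse $m\times n$ systems of full column rank.

We derive both results from a single packing LP, which has no slack variables and is analyzed by the triangle inequality. In the same model and for the same inputs, it needs only $1/\epsilon=8mK$. Consequently, the hardness assumption on sparse linear equations that excluded running time $\widetilde O(N\epsilon^{-0.165})$ for packing LPs with $N$ non-zeros also excludes $\widetilde O(N\epsilon^{-0.396})$.

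## 1 Introduction

A packing linear program (LP) is a problem
$$\max_{w\ge 0}\ \{p^\top w : Mw\le q\}$$
in which $M$, $p$ and $q$ have no negative entries. A feasible $w$ is *$(1-\epsilon)$-approximate* if its value is at least $1-\epsilon$ times the optimum. For inputs with $N$ non-zeros, such a point can be found in time $\widetilde O(N/\epsilon)$ [AZO15, WRM16].

How far can the exponent of $1/\epsilon$ be lowered? Kyng, Wang and Zhang [KWZ20] proved that it cannot approach zero unless general linear systems with polynomially bounded condition number can be solved in almost linear time. This paper gives a shorter proof of their theorems.

**Our results.** We reduce solving an $m\times n$ system of rank $n$, with a given condition number bound $K$, to logarithmically many packing LPs. These have the same size and sparsity as the system up to constant factors, and they are solved to accuracy $\epsilon=1/(8mK)$ (Theorem 3.1). This implies both the dense and the sparse reduction theorem of [KWZ20], with better parameters. In the following consequences, $\delta$ is the relative error allowed in the linear system.

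**Theorem 1.1.** *In the Real RAM model, suppose packing LPs can be $(1-\epsilon)$-approximately solved in time $\widetilde O(N\epsilon^{-\alpha})$.*

- *If $\alpha=0.0009$, then $n\times n$ systems with condition number $O(n^{10})$ can be solved in time $\widetilde O(n^{2.0099}\log(2/\delta))$.*
- *If $\alpha=0.148$, then $n\times n$ systems with condition number $O(n^{1.5})$ can be solved in time $\widetilde O(n^{2.37}\log(2/\delta))$.*

**Theorem 1.2.** *In the Real RAM model, suppose packing LPs can be $(1-\epsilon)$-approximately solved in time $\widetilde O(N\epsilon^{-0.396})$. Then $A^\top Ax=A^\top b$ can be solved in time $\widetilde O(\mathrm{nnz}(A)^{1.99}\log(2/\delta))$ whenever $A$ has full column rank and condition number $O(\mathrm{nnz}(A)^{1.5})$.*

To reach the time exponents $2.01$, $2.372$ and $1.99$, [KWZ20] requires solvers with $\alpha=0.0003$, $0.067$ and $0.165$, respectively.

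**Our reduction.** Suppose $Ax=b$ has a solution with all coordinates in $[-R,R]$. Write $x=u-v$ with $u,v\ge0$, and give each coordinate its own budget $u_j+v_j\le R$. Let $s=R\mathbf 1-u-v$ be the unused budget. With absolute values taken entrywise, we require
$$|Ax-b|\le |A|\,s$$
and spend as much of the budget as possible.

When these constraints are expanded, $u$ and $v$ have coefficients $|A|\pm A\ge 0$, and we obtain a packing LP. An exact solution of the system allows the whole budget to be spent. A nearly optimal point therefore has small $s$, and hence a small residual.

**Discussion of our reduction.** In [KWZ20], negative coefficients are removed by adding an unweighted sum of variables, together with a slack variable, to each inequality. Summing over all variables destroys sparsity. Summing over the support of each row preserves it, but costs accuracy. This leads to two LPs and two error analyses.

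We instead raise each coefficient by its own absolute value. The matrix $|A|$ has the same support as $A$, which preserves sparsity. It also has the same column lengths as $A$, which controls the error. One construction thus serves both purposes.

The dense theorem of [KWZ20] is an immediate case of Lemma 4.1. The sparse theorem allows inconsistent systems and takes one further step, Lemma 4.2. We use no lemma from [KWZ20], and no tool beyond the singular value decomposition.

### 1.1 Previous Works

Nearly linear time algorithms for packing LPs begin with Luby and Nisan [LN93]. The bound $\widetilde O(N/\epsilon)$ was first obtained by randomized methods [AZO15, WRM16]. Diakonikolas and Kornowski [DK26] attain it deterministically, and prove a nearly matching lower bound for deterministic algorithms limited to matrix-vector products. For unrestricted algorithms they quote the conditional exponent $0.165$ of [KWZ20]. Bafna and Vyas [BV21] support the hardness of approximately solving linear equations by a reduction from computing the rank.

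The closest work is [KWZ20] itself, and we know of no other proof of its theorems. We take from it the hardness assumptions and the overall plan: split each variable in two, add non-negative terms that the objective drives to a known value, express the normal equations through an auxiliary vector, and refine iteratively.

The other ingredients also have a history. Complementary variables, with an objective that forces packing constraints to be tight, underlie the P-completeness proof of Trevisan and Xhafa [TX98]. Doubling the variables according to the signs of the entries is familiar from Gremban's reduction to Laplacian systems [Gre96]. The scaling of the auxiliary vector in Lemma 4.2 follows Björck's augmented system [Bjö67], and iterative refinement is classical [Wil63]. Our contribution is the particular LP (4.2), its error bound, and the resulting single proof.

### 1.2 Organization of the Remaining Paper

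Section 2 fixes notation. Section 3 states the reduction theorem and deduces its consequences. Section 4 proves it.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Absolute values and inequalities of vectors and matrices are entrywise. For $A\in\mathbb R^{m\times n}$ of rank $n$, let $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$, and let $\Pi$ be the orthogonal projection onto the image of $A$. Thus $\Pi A=A$ and $A^\top\Pi=A^\top$.

A matrix $A$ is given by a list of its $\mathrm{nnz}(A)$ non-zero entries. All running times are in the Real RAM model, and we do not analyze finite precision. As in [KWZ20], we use square roots to compute norms, and $\widetilde O$ suppresses factors polylogarithmic in the input size and $1/\epsilon$. For our choice of $\epsilon$, these include $\log K$.

### 2.2 Approximately Solving a Linear Equation

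**Definition 2.1 (Linear Equation Approximation).** Let $A\in\mathbb R^{m\times n}$ have rank $n$, let $b\in\mathbb R^m$, and let $0<\delta\le1$. The problem $\mathrm{LEA}(A,b,\delta)$ asks for a vector $x$ with
$$\|Ax-\Pi b\|\le\delta\,\|\Pi b\|.$$

The left side vanishes exactly when $A^\top Ax=A^\top b$. Since $\delta^2\le\delta$, a solution also meets the requirement $\|Ax-\Pi b\|^2\le\delta\|\Pi b\|^2$ in the definition of [KWZ20].

Discarding a zero row of $A$, together with the matching entry of $b$, changes neither the solutions nor $\kappa(A)$. We therefore assume $n\le m\le\mathrm{nnz}(A)$.

## 3 Linear Equation Hardness Assumptions and Consequences

The following hypotheses, with constant parameters $k,\gamma>0$, come from [KWZ20].

**Definition 3.1 ($\mathrm{LTH}_k^\gamma$).** No algorithm solves $\mathrm{LEA}(A,b,n^{-10k})$ in time $\widetilde O(n^\gamma)$ for all $b$ and all invertible $n\times n$ matrices $A$ with $\kappa(A)\le n^k$.

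**Definition 3.2 ($\mathrm{SLTH}_k^\gamma$).** No algorithm solves $\mathrm{LEA}(A,b,n^{-10k})$ in time $\widetilde O(\mathrm{nnz}(A)^\gamma)$ for all $b$ and all $m\times n$ matrices $A$ of rank $n$ with $\kappa(A)\le\mathrm{nnz}(A)^k$.

All our lower bounds follow from one theorem.

**Theorem 3.1 (Reduction).** *Given $A\in\mathbb R^{m\times n}$ of rank $n$ and a number $K\ge\kappa(A)$, we can solve $\mathrm{LEA}(A,b,\delta)$ with $\lceil\log_2(K^2/\delta)\rceil$ calls to a $(1-\epsilon)$-approximate packing LP solver, where $\epsilon=1/(8mK)$. Each LP has $3(m+n)$ constraints, $2(m+n)$ variables and $O(\mathrm{nnz}(A))$ non-zeros. The reduction takes $O(\mathrm{nnz}(A))$ time initially and per call.*

**Corollary 3.1 (Dense and Sparse Reductions).** *Let $\alpha\ge0$ and $\beta$ be constants, and let $A$ and $K$ be given as in Theorem 3.1.*

1. *If packing LPs of size $O(n)\times O(n)$ can be $(1-\epsilon)$-approximately solved in time $\widetilde O(n^\beta/\epsilon^\alpha)$, then for square $A$ we can solve $\mathrm{LEA}(A,b,\delta)$ in time*
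$$\widetilde O\big(n^\beta(nK)^\alpha\log(2/\delta)\big).$$
*In particular, $\mathrm{LTH}_k^{\beta+\alpha+\alpha k}$ is then false for every $k>0$.*

2. *If packing LPs with $N$ non-zeros can be $(1-\epsilon)$-approximately solved in time $\widetilde O(N/\epsilon^\alpha)$, then we can solve $\mathrm{LEA}(A,b,\delta)$ in time*
$$\widetilde O\big(\mathrm{nnz}(A)\,(mK)^\alpha\log(2/\delta)\big).$$
*In particular, $\mathrm{SLTH}_k^{1+\alpha+\alpha k}$ is then false for every $k>0$.*

*Proof.* Multiply the number of calls by the cost of one call. In part 1, the $O(n^2)$ overhead is absorbed because the solver must read its input, so that $\beta\ge2$. For the two hypotheses, take $K=n^k$ and $K=\mathrm{nnz}(A)^k$, respectively, and use $m\le\mathrm{nnz}(A)$. ∎

Theorems 3.1 and 3.2 of [KWZ20] are these two time bounds for $\delta=0.1$, with the larger quantities $nK^3$ and $m^{3/2}K^3$ in place of $nK$ and $mK$.

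*Proof of Theorems 1.1 and 1.2.* For Theorem 1.1, apply part 1 with $\beta=2$. The exponents are $2+11\cdot0.0009=2.0099$ and $2+2.5\cdot0.148=2.37$. For Theorem 1.2, apply part 2. The exponent is $1+2.5\cdot0.396=1.99$. ∎

**Remark 3.1.** The sparse result of [KWZ20] is also phrased informally as beating the Conjugate Gradient bound $\widetilde O(\mathrm{nnz}(A)\,n^{1.5})$ when $\kappa(A^\top A)=\Theta(n^3)$. This form also holds with $\alpha=0.396$, for every $m$. If $m\le n^2$, then $(mK)^\alpha=O(n^{1.386})$. If $m>n^2$, forming and solving the normal equations directly costs $O(n\cdot\mathrm{nnz}(A)+n^3)=O(n\cdot\mathrm{nnz}(A))$.

**Remark 3.2.** The threshold $2.372$ in [KWZ20] reflected the bound then known on the matrix multiplication exponent $\omega$. It is now known that $\omega<2.372$ [DWZ23], and a recent preprint announces $\omega\le9/4$ [Ope26]. We keep the second item of Theorem 1.1 for comparison only. Corollary 3.1 applies to any threshold $\gamma>2$: under $\mathrm{LTH}_k^\gamma$, a solver running in time $\widetilde O(N/\epsilon^\alpha)$ must have $\alpha>(\gamma-2)/(k+1)$.

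## 4 Reduction

**Normalization.** Scale $A$ and $b$ by a common factor so that the longest of the rows and columns of $A$ has Euclidean length $1$. This changes neither the solutions nor $\kappa(A)$. Now $\sigma_{\max}(A)\ge1$, and $\sigma_{\min}(A)\le1$ because no column is longer than $1$. Hence all singular values of $A$ lie in $[1/K,K]$. By the singular value decomposition, for all $x\in\mathbb R^n$ and $w\in\mathbb R^m$,
$$\|x\|\le K\|Ax\|,\qquad \|\Pi w\|\le K\|A^\top w\|\le K^2\|\Pi w\|. \tag{4.1}$$

### 4.1 $\mathrm{PLP}(B,c,R)$

For a system $By=c$ in $d$ unknowns and a number $R\ge0$, let $\mathrm{PLP}(B,c,R)$ be the following program in $u,v\in\mathbb R^d_{\ge0}$:
$$
\begin{aligned}
\max\quad&\mathbf 1^\top(u+v)\\
\text{s.t.}\quad&|B|(u+v)+B(u-v)\le R|B|\mathbf 1+c,\\
&|B|(u+v)-B(u-v)\le R|B|\mathbf 1-c,\\
&u+v\le R\mathbf 1.
\end{aligned}\tag{4.2}
$$

**Lemma 4.1.** *Suppose every column of $B$ has length at most $L$, and $By^*=c$ for some $y^*$ with $\|y^*\|_\infty\le R$. Then $\mathrm{PLP}(B,c,R)$ is a packing LP, and every $(1-\epsilon)$-approximate solution $(u,v)$ satisfies*
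$$\|B(u-v)-c\|\le\epsilon\,dLR.$$

*Proof.* The coefficient matrices $|B|\pm B$ are non-negative. The point $u=(R\mathbf 1+y^*)/2$, $v=(R\mathbf 1-y^*)/2$ is non-negative and meets all three families of constraints with equality. So the right-hand sides are non-negative, and the optimum is $dR$.

For a $(1-\epsilon)$-approximate solution $(u,v)$, put $s=R\mathbf 1-u-v$. Then $s\ge0$ and $\mathbf 1^\top s\le\epsilon dR$. The first two families of constraints say that $|B(u-v)-c|\le|B|s$. The triangle inequality over the columns of $|B|$ gives
$$\|B(u-v)-c\|\le\big\||B|s\big\|\le L\,\mathbf 1^\top s\le\epsilon\,dLR.\qquad∎$$

This already proves the dense theorem of [KWZ20]. For square $A$, (4.1) gives $\|A^{-1}b\|_\infty\le K\|b\|$. Solving $\mathrm{PLP}(A,b,K\|b\|)$ with $\epsilon=1/(10nK)$ therefore yields $\|A(u-v)-b\|\le0.1\|b\|$.

### 4.2 Rectangular Systems

When $m>n$, a system $Ax=r$ may have no solution. We then apply Lemma 4.1 to the normal equations, written sparsely as
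$$Ax-z/K=0,\qquad A^\top z=KA^\top r. \tag{4.3}$$

**Lemma 4.2.** *Let $r\in\mathbb R^m$ and $\rho\ge\|\Pi r\|$, and write (4.3) as $By=c$ with $y=(x,z)\in\mathbb R^n\times\mathbb R^m$. Then $\mathrm{PLP}(B,c,K\rho)$ is a packing LP. If $(u,v)$ is a $(1-\epsilon)$-approximate solution and $(x,z)=u-v$, then*
$$\|Ax-\Pi r\|\le4\epsilon mK\rho.$$

*Proof.* Choose $x^*$ with $Ax^*=\Pi r$, and let $z^*=K\Pi r$. This pair solves (4.3). We have $\|z^*\|\le K\rho$, and $\|x^*\|\le K\rho$ by (4.1). The matrix
$$B=\begin{pmatrix}A&-I/K\\0&A^\top\end{pmatrix}$$
has at most $2m$ columns, each of length at most $\sqrt2$. So Lemma 4.1 applies, and the residuals $e=Ax-z/K$ and $f=A^\top(z-Kr)$ satisfy $\|(e,f)\|\le2\sqrt2\,\epsilon mK\rho$.

Since $Ax-\Pi r=\Pi e+\Pi(z-Kr)/K$, (4.1) gives
$$\|Ax-\Pi r\|\le\|e\|+\|f\|\le\sqrt2\,\|(e,f)\|\le4\epsilon mK\rho.\qquad∎$$

*Proof of Theorem 3.1.* Let $\rho_t=2^{-t}K\|A^\top b\|$. By (4.1), $\|\Pi b\|\le\rho_0\le K^2\|\Pi b\|$. Starting from $x_0=0$, we maintain
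$$\|Ax_t-\Pi b\|\le\rho_t.$$
Given $x_t$, set $r=b-Ax_t$, so that $\Pi r=\Pi b-Ax_t$ has length at most $\rho_t$. Lemma 4.2 with $\rho=\rho_t$ and $\epsilon=1/(8mK)$ gives $x$ with $\|Ax-\Pi r\|\le\rho_t/2$. Hence $x_{t+1}=x_t+x$ satisfies the invariant. For $t=\lceil\log_2(K^2/\delta)\rceil$ we have $\rho_t\le\delta\|\Pi b\|$, and we output $x_t$.

The matrix $B$ is $(m+n)\times(m+n)$ and has $2\,\mathrm{nnz}(A)+m$ non-zeros. So each LP has the stated size, and it can be written down in time $O(\mathrm{nnz}(A))$. ∎

**Remark 4.1.** The sparse theorem of [KWZ20] does not need the iteration. One use of Lemma 4.2, with $r=b$, $\rho=\rho_0$ and $\epsilon=1/(40mK^3)$, solves $\mathrm{LEA}(A,b,0.1)$.

**Remark 4.2.** The same results hold for $(1+\epsilon)$-approximate covering LP solvers. Reverse the three inequalities in (4.2), minimize instead of maximizing, and take $s=u+v-R\mathbf 1$ in the proof of Lemma 4.1.
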